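\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{myex}{Example}
\newtheorem{myrm}{Remark}
\theoremstyle{plain}
\newtheorem{mylm}{Lemma}
\newtheorem{myth}{Theorem}

\begin{document}
\sloppy

\title{How the Degree Range Determines the Number of States in Distributed Voting/Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each node of an anonymous network votes for one of $K$ choices. Through pairwise interactions, all nodes must learn the winner (voting) or the order of all choices (ranking) with probability one. Salehkaleybar, Sharif-Nassab, and Golestani showed that $K\times K!$ states per node are optimal for ranking, by a lower bound on large complete graphs. We determine the optimal number of states for both problems, up to a factor independent of $K$, when all degrees lie in a fixed range $[d,\Delta]$. As in their analysis, vote counts are positive and distinct, and the update rule sees neither degrees nor link identities. We allow randomized rules and impose no time bound. Let $M=K$ for voting and $M=K!$ for ranking. For $2\le d<\Delta$, the answer is $\Theta(MK^{1/h})$, where $h=1+\max(0,2d-\Delta)$. For regular networks it is $\Theta(M)$. If only the maximum degree is restricted, ranking takes $\Theta(K!)$ states for $\Delta=2$, $\Theta(\sqrt K\times K!)$ states for $\Delta=3$, and exactly $K\times K!$ states for $\Delta\ge4$. The corresponding numbers for voting are $\Theta(K)$, $\Theta(K^{3/2})$, and $\Theta(K^2)$.
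\end{abstract}

\section{Introduction}
Networks of very simple devices, such as sensors that must agree on the type of a detected target, often reach a decision by voting. Memory is scarce in such devices. It is therefore natural to ask how many states a node needs if the result must be correct with probability one, whatever the size of the network.

B\'en\'ezit et al. \cite{benezit} designed voting automata for up to four choices and asked for the minimum number of states in general. Salehkaleybar et al. \cite{dmvr} gave the Distributed Multi-choice Voting/Ranking (DMVR) algorithm. On every connected network, and for distinct vote counts, it finds the winner among $K$ choices with $K\times2^{K-1}$ states and the complete ranking with $K\times K!$ states. They proved the second number optimal and conjectured the same for the first. That conjecture is false. Polynomially many states suffice for voting \cite{gasieniec,natale}, and Breitkopf et al. \cite{circles} use $K^3$ states on complete graphs. Natale and Ramezani \cite{natale} proved a lower bound of $K^2-K$.

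Both lower bounds are proved on arbitrarily large complete graphs, where a configuration is described by the number of nodes in each state. Sensor networks are usually sparse, as are the rings and tori simulated in \cite{dmvr}. In a sparse network, the positions of the states also carry information. Indeed, a network of bounded degree can organize itself into the tape of a Turing machine \cite{angluin,afek}. This suggests that a node should need only a constant number of bits besides its output. Work on memory in sparse networks, such as \cite{alistarh,rybicki}, concerns the trade-off with time as the network grows. To our knowledge, it leaves the dependence on $K$ open.

In this paper, we determine that dependence for every fixed degree range. Let $M$ be the number of possible outputs, so that $M=K$ for voting and $M=K!$ for ranking. Let $S(K,d,\Delta)$ be the least number of states of a randomized algorithm that is correct on all connected networks with degrees in $[d,\Delta]$, for positive and distinct vote counts. Fix $1\le d\le\Delta$ with $\Delta\ge2$, and put
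\begin{equation}
\delta=\max(d,2),\qquad h=1+\max(0,2\delta-\Delta).
\label{eq:h}
\end{equation}
We prove that, as $K\to\infty$,
\begin{equation}
S(K,d,\Delta)=
\begin{cases}
\Theta(MK^{1/h}), & \mbox{if }\delta<\Delta,\\
\Theta(M), & \mbox{if }\delta=\Delta.
\end{cases}
\label{eq:main}
\end{equation}
Table \ref{tab} lists the first cases. The result has three parts:
\begin{itemize}
\item For $\delta<\Delta$, we give an algorithm with $O(MK^{1/h})$ states (Theorems \ref{th:conv} and \ref{th:count}). On networks of maximum degree three, it saves a factor of order $\sqrt K$ over the DMVR algorithm for ranking. For voting it uses $O(K^{3/2})$ states, which is below the lower bound for general networks.
\item For $\delta<\Delta$ and every $K\ge2$, we show that at least $MK^{1/h}$ states are necessary (Theorem \ref{th:lower}). In particular, ranking needs $K\times K!$ states and voting needs $K^2$ states already at maximum degree four. There the DMVR ranking algorithm cannot be improved by a single state.
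\item For $\delta=\Delta$, which covers paths, rings, and tori, we show that $O(M)$ states suffice (Theorem \ref{th:regular}).
\end{itemize}
The constants in our upper bounds depend on $\Delta$ and are very large, and we prove no bound on the running time.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Order of $S(K,d,\Delta)/M$}
\label{tab}
\centering
\begin{tabular}{c|ccccc}
 & $\Delta=2$ & $\Delta=3$ & $\Delta=4$ & $\Delta=5$ & $\Delta=6$\\ \hline
$d\le2$ & $1$ & $K^{1/2}$ & $K$ & $K$ & $K$\\
$d=3$ & & $1$ & $K^{1/3}$ & $K^{1/2}$ & $K$\\
$d=4$ & & & $1$ & $K^{1/4}$ & $K^{1/3}$\\
$d=5$ & & & & $1$ & $K^{1/5}$
\end{tabular}
\end{table}

Several ingredients come from earlier work. The lower bound extends the counting argument of \cite{dmvr}. It also uses the standard fact that an execution on a spanning subgraph is an execution on the whole graph (see \cite{chalopin}). The new step is to lay two sparse networks over the same nodes. The algorithm takes from \cite{dmvr} the decomposition of the votes into nested sets and the identification of the full set with the empty set. Its use of polynomials to obtain sets with small intersections is classical \cite{eff}. The algorithm for regular networks adapts the tape simulation of \cite{angluin}.

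Section II gives the model and the algorithm for $\delta<\Delta$. Section III proves that the algorithm converges and that its number of states has optimal order. Section IV treats regular networks and paths, and Section V concludes.

\section{The Addressed-Storage Voting/Ranking (ASVR) Algorithm}
\subsection{Problem Statement}
A network is a connected simple graph $G$ with $n$ nodes. We denote by $\mathcal G(d,\Delta)$ the class of networks whose degrees all lie in $[d,\Delta]$. Each node votes for one element of $[K]=\{1,\dots,K\}$, where $K\ge2$. The \emph{profile} $x=(x_1,\dots,x_K)$ lists the vote counts. As in \cite[Section III-B]{dmvr}, we assume that $x$ is \emph{admissible}, meaning that its entries are positive and distinct. Consequently,
\begin{equation}
n\ge K(K+1)/2.
\label{eq:n}
\end{equation}
In voting, the answer is the choice $y$ with the largest count. In ranking, it is the permutation $y=(y_1,\dots,y_K)$ with $x_{y_1}>\dots>x_{y_K}$. The set of possible answers is $Y$, and $|Y|=M$.

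An algorithm consists of a finite set of states, an initial state for each vote, an output in $Y$ for each state, and an update rule. At the ticks of its own Poisson clock, each node contacts a random neighbor. The two nodes then draw their new pair of states from a distribution that depends only on their old pair of states. Thus the algorithm may depend on $K$, $d$, and $\Delta$, but it is not told $n$, the degree of a node, or the link in use. It \emph{solves} the problem on a class of networks if, for each network in the class and each placement of an admissible profile, with probability one all nodes output the answer from some time on.

We describe update rules by lists of permitted \emph{moves}. In an interaction, one of the moves permitted to the pair, or to either node alone, is selected uniformly at random. If none is permitted, nothing changes. Every finite sequence of permitted moves then has positive probability. Since the configurations form a finite Markov chain, the following condition implies correctness:
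\begin{itemize}
\item[($\ast$)] From every reachable configuration, some sequence of moves leads to a configuration in which all outputs are correct and can never change again.
\end{itemize}
Constants in asymptotic notation depend only on $d$ and $\Delta$.

\subsection{Description of the ASVR algorithm}
Let $\delta<\Delta$. We assume that $K$ is large in terms of $\Delta$, since the DMVR algorithm covers the remaining values. At least $n/(\Delta+1)$ nodes have degree at least $\delta$. This is clear for $d\ge2$. For $d=1$, it holds because $n\ge3$, so each leaf is adjacent to a node of degree at least two.

A node that has converged in the DMVR algorithm stores a ranking together with a pointer in $[K]$. Our aim is to spread the pointer over the node and its neighbors. This has to be done without knowing whether the node has further neighbors that it has not yet met.

\subsubsection{Names}
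Two words are \emph{incomparable} if neither is a prefix of the other. Section III-A constructs a subroutine with $O(1)$ states that gives each node a word, called its \emph{name}. Names change only by growing, and nodes at distance at most two eventually have incomparable names. This subroutine runs at all times, and each node remembers the set of names it has seen at its neighbors. Let $N=O(1)$ be the number of possible names, and put
\[
L=2(\Delta+1)\Delta^{2N+1}.
\]

\subsubsection{Labels and cells}
Choose a prime $q>\delta$ with $K^{1/h}\le q=O(K^{1/h})$. List the polynomials of degree less than $h$ over $\mathbb F_q$ in order of their constant terms, and let $p_1,\dots,p_K$ be the first $K$ of them. A node is initially unlabeled. It may receive a \emph{label} in $\{0,\dots,\delta\}\times\mathbb F_q$, which then never changes.

\begin{mydef}
A node is a \emph{cell with address $k$} if its label is $(0,p_k(0))$ and, for each $i\in[\delta]$, one of its neighbors has the label $(i,p_k(i))$. Its \emph{window} is $W=\{l\in[K]:p_l(0)=p_k(0)\}$.
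\end{mydef}

The window is an interval with at most $q^{h-1}$ elements, and it is determined by the label of the cell. Lemma \ref{lm:address} will show that the address is unique.

\begin{myex}
Let $\Delta=3$ and $\delta=2$, so that $h=2$. Addresses are lines in $\mathbb F_q^2$, and labels are points. A cell holds one point of its line, and two neighbors hold two more. A second line through the point of the cell would need two further neighbors, but there is room for only one.
\end{myex}

\subsubsection{Values}
All values lie in $\Lambda=\mathbb Z^K/\mathbb Z(1,\dots,1)$, where differences of coordinates are well defined. Let $e_k$ be the $k$-th unit vector, and let $e_A=\sum_{k\in A}e_k$. For $y\in Y$ and $k\in[K]$, we use the following notation.
\begin{itemize}
\item In ranking, $u_{y,k}=e_{\{y_1,\dots,y_k\}}$, $I_y=[K-1]$, and $U=\{e_A:A\subseteq[K]\}$.
\item In voting, $u_{y,k}=-e_k$, $I_y=[K]\setminus\{y\}$, and $U=\{e_k,-e_k,-e_{[k]}:k\in[K]\}$.
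\end{itemize}
In both cases $U$ contains $0$ and every $u_{y,k}$. Put $B=\lceil K^{1/(2h)}\rceil$ and $T=4h$, so that $B\le q$ and $B^T\ge K^2$. The letter $t$ always denotes an element of $\{0,\dots,T\}$.

\subsubsection{States}
Besides its name data and its label, a node has a bit that says whether it owns a \emph{credit}. It also holds exactly one \emph{token}, of one of three kinds.
\begin{itemize}
\item A \emph{ballot} for $k$ has value $e_k$.
\item A \emph{coin} has a value $2e_k$, or a value $B^tu$ with $u\in U$.
\item A \emph{worker} has value $0$. It carries either a count in $\{0,\dots,LK\}$ or a job in $[K]$. It is \emph{idle} if it carries the count $0$.
\end{itemize}
Finally, a node is in one of three modes, and it has a \emph{deposit} in $\Lambda$. Only cells can have nonzero deposits. Below, $k$ is the address of the cell.
\begin{itemize}
\item A \emph{sleeping} node stores an output $y$. If it is a cell with $k\in I_y$, it may also store an exponent $t$, and then its deposit is $B^tu_{y,k}$. Otherwise its deposit is $0$. Its token is a zero coin or an idle worker.
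\item A \emph{closed} node stores a memo. The memo is blank, with deposit $0$, or has the form $(t,(u_{y,l})_{l\in W})$ for some $y\in Y$, with deposit $B^tu_{y,k}$. The answer $y$ itself is not stored.
\item An \emph{open} node is a cell that stores $k$ and its deposit explicitly. The deposit has the form $aB^tu_{y,k}$ with $a\in\{0,\dots,B\}$ and $y\in Y$. Its token is a zero coin.
\end{itemize}
Closed and open nodes are \emph{awake}, and they output a fixed element of $Y$. The saving comes from the sleeping cells: their deposits depend on $k$, but they do not store $k$.

Initially, every node is closed and has a blank memo, a credit, and a ballot for its vote.

\subsubsection{Moves}
Two procedures below, attempts and readings, last for several interactions. A closed node that is not executing either of them is \emph{free}.

\smallskip\noindent\textbf{Token moves}, for two adjacent free nodes:
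\begin{itemize}
\item[T1.] The nodes swap their tokens.
\item[T2.] Two coins are replaced by two coins with the same sum.
\item[T3.] Two ballots for $k$ become a coin $2e_k$ and an idle worker; or a ballot next to a coin or a worker becomes a coin of the same value; or one of two idle workers becomes a zero coin.
\end{itemize}

\noindent\textbf{Worker moves}, for a worker at a free node $v$:
\begin{itemize}
\item[W1.] A credit passes from $v$ to the count of the worker, or back. A count of $LK$ may be exchanged for job $K$. We then say that the \emph{batch} of jobs $K,\dots,1$ has been issued.
\item[W2.] A worker with job $k$ starts an \emph{attempt} with \emph{center} $v$. It selects pairwise incomparable words $s_0,\dots,s_\delta$, where $s_0$ is the name of $v$ and the others are names seen by $v$. It treats the indices $i$ in the lexicographic order of the $s_i$. For $i=0$ it inspects $v$. For $i>0$ it inspects an awake neighbor whose name has the prefix $s_i$. If the inspected node is unlabeled, it receives the label $(i,p_k(i))$. Otherwise the attempt \emph{aborts}, and the worker keeps its job. If all $\delta+1$ labels are written, the attempt \emph{succeeds}. The worker then takes job $k-1$, or becomes idle if $k=1$.
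\end{itemize}

\noindent\textbf{Cell moves}:
\begin{itemize}
\item[C1.] A free node with a zero coin and a label $(0,p_k(0))$ starts a \emph{reading} for $k$. It looks for the labels $(i,p_k(i))$, $i\in[\delta]$, at awake neighbors, and it may give up at any time. If it finds them all, it becomes open, with the same deposit.
\item[C2.] The deposit of an open cell and the coin of a free neighbor are replaced by another permitted pair with the same sum.
\item[C3.] An open cell whose deposit is $0$ or of the form $B^tu_{y,k}$ becomes closed, with the same deposit.
\end{itemize}

\noindent\textbf{Output moves}:
\begin{itemize}
\item[O1.] A free node with a blank memo, whose token is a zero coin or an idle worker, falls asleep with any output and no exponent. An open cell with deposit $B^tu_{y,k}$, where $k\in I_y$, falls asleep with output $y$ and exponent $t$.
\item[O2.] A sleeping node that meets an awake node, or a node with a different output, becomes closed. It keeps its token and its deposit, computing its memo from $y$, $t$, and its label.
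\end{itemize}

\section{Convergence Analysis}
We first construct the names. We then show that cells can always be built, and that the votes can always be moved into them. Finally, we count the states and prove the matching lower bound.

\subsection{Naming of Nodes}
Distance-two colorings of bounded-degree networks are computed in \cite{angluin} by recoloring nodes until no conflict remains. Since our labels are permanent, we need a coloring in which no decision is ever withdrawn.

\begin{mylm}
\label{lm:names}
For each $\Delta$, there is a finite-state algorithm, with a single initial state, that has the following properties on every network of maximum degree at most $\Delta$. Names change only by appending letters. From every reachable configuration, one can reach a configuration in which any two distinct nodes at distance at most two have incomparable names.
\end{mylm}
\begin{IEEEproof}
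Each node has a bounded number of fields, each of which can be written only once. Its name is the list of the pairs (field, value) that it has written, in the order of writing. Two nodes are \emph{separated} if they have written different values in the same field. Separated nodes have incomparable names.

To separate neighbors, we use $2\Delta-1$ binary fields. Two neighbors that are not yet separated by these fields select one that is blank at both, and write $0$ and $1$ in it, respectively. This happens at most once per edge, so such a field always exists.

To separate nodes with a common neighbor, let each node simulate a left copy and a right copy of itself. For each edge of $G$, join the left copy of each end to the right copy of the other. Call the resulting bipartite graph $\Gamma$. We first describe a procedure that runs on an induced subgraph $H$ of $\Gamma$, whose vertex set may grow with time.

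A vertex that joins $H$ creates a neutral \emph{pebble}, stamped with its side. It has two fields, \emph{sign} and \emph{depth}. The moves are as follows, with adjacency taken in $H$.
\begin{enumerate}
\item Adjacent vertices swap their pebbles.
\item Two adjacent neutral pebbles with the same stamp become $+$ and $-$. A neutral pebble next to a non-neutral one becomes $+$.
\item A pebble $+$ or $-$, at a vertex of its own side with blank sign, writes its sign there and becomes \emph{spent}. Spent pebbles are non-neutral.
\item A vertex records a sign that it sees at a neighbor for the first time.
\item A vertex with blank depth writes $0$ if it has recorded both signs, or writes $i+1 \bmod 3$ if a neighbor has depth $i$. In the second case, we call this neighbor its parent.
\end{enumerate}
When both fields are written, they form the \emph{color} of the vertex. For each pair of colors $(\alpha,\beta)$, the left vertices of color $\alpha$ and the right vertices of color $\beta$ induce a \emph{child} of $H$. We run the procedure on $\Gamma$, on its children, on their children, and so on, for $\Delta^2$ generations. Each instance has its own fields and pebbles. This takes a bounded number of states.

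The number of moves other than swaps in any execution on $G$ is bounded. Hence we can reach a configuration in which no sequence of swaps enables another move. Neighbors are then separated. Consider a component $Z$, with at least three vertices, of one of the instances $H$. It holds exactly the pebbles that its vertices created, and swaps can permute them arbitrarily. Two of them have the same stamp. Hence they are not all neutral, and therefore none is neutral. On each side, the number of blank signs equals the number of unspent pebbles with that stamp, so all signs in $Z$ are written.

The first pebbles of $Z$ that ceased to be neutral formed a pair $+,-$ with the same stamp. Thus both signs occur on one side of $Z$. By connectivity, some vertex has neighbors of both signs. This vertex has a depth, and therefore so does every vertex of $Z$.

Call a vertex \emph{mixed} if it has neighbors of two different colors. A vertex of $Z$ without a parent is mixed. If a vertex has both a parent and a grandparent, then its depth differs from that of the grandparent, so the parent is mixed. Thus every vertex of $Z$ is mixed or has a mixed neighbor.

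Let $f_H(v)$ be the number of edges of $H$ that have an end in the closed $H$-neighborhood of $v$. Then $f_\Gamma(v)\le\Delta^2$. A child of $H$ cannot contain all the edges at a mixed vertex. Hence $f_{H'}(v)<f_H(v)$ whenever $v\in Z$ and $H'$ is a child containing $v$.

Now suppose that two nodes with a common neighbor are not separated. Let $w,w'$ be their right copies, and let $v$ be the left copy of that neighbor. If an instance contains $v,w,w'$, then all three are colored, and $w,w'$ have the same color. So one of its children contains all three, and has a smaller value of $f(v)$. After $\Delta^2$ generations this value is at most zero. This is impossible, since the edge $vw$ is still present.
\end{IEEEproof}

\subsection{Construction of Cells}
\begin{mylm}
\label{lm:address}
A cell has exactly one address, and keeps it forever.
\end{mylm}
\begin{IEEEproof}
Labels are permanent, so an address is never lost. Suppose that a node has two addresses $k\ne l$. Then $p_k(0)=p_l(0)$, which is impossible for $h=1$. For $h\ge2$, the two polynomials agree on at most $h-2$ of the points $1,\dots,\delta$. The neighbors of the node therefore carry at least $2\delta-(h-2)=\Delta+1$ different labels, a contradiction.
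\end{IEEEproof}

Aborted attempts leave useless labels behind. The next lemma shows that these cannot fill the network.

\begin{mylm}
\label{lm:room}
In every reachable configuration, some node of degree at least $\delta$ is unlabeled and has only unlabeled neighbors.
\end{mylm}
\begin{IEEEproof}
Fix an execution that leads to the configuration. For an attempt $A$ that has written a label, let $\lambda(A)$ be the present name of the last node that it labeled. Extending incomparable words preserves their lexicographic order. Hence the nodes inspected by one attempt have strictly increasing present names.

Suppose that $A$ aborted at a node $w$, which had been labeled by the attempt $A'$. Then
\[
\lambda(A)<\mathrm{name}(w)\le\lambda(A'),
\]
and the centers of $A$ and $A'$ are at distance at most two. After at most $N-1$ such steps, we arrive at an attempt that has succeeded or is still running. So every labeled node is within distance $2N-1$ of the center of such an attempt.

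There is at most one such attempt per job. A batch of $K$ jobs costs $LK$ credits, so at most $n/L$ jobs have been issued. The number of nodes that are labeled or have a labeled neighbor is therefore at most
\[
\frac nL\,\Delta^{2N+1}=\frac{n}{2(\Delta+1)}.
\]
This is less than the number of nodes of degree at least $\delta$.
\end{IEEEproof}

\subsection{Consolidation of Votes in Cells}
\begin{mydef}
A configuration is \emph{terminal} if all nodes are asleep with the same output.
\end{mydef}

\begin{mylm}
\label{lm:sound}
In a reachable terminal configuration, the outputs are correct and never change again.
\end{mylm}
\begin{IEEEproof}
Move O2 is disabled, so only the name data can change. Every move preserves the sum of all token values and deposits, which are well defined by Lemma \ref{lm:address}. If the common output is $y$, it follows that
\[
x=\sum_{k\in I_y}g_ku_{y,k}\quad\mbox{in }\Lambda
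\]
for some integers $g_k\ge0$. In ranking, this gives $x_{y_k}-x_{y_{k+1}}=g_k$. In voting, it gives $x_y-x_k=g_k$. Since the counts are distinct, $y$ is the answer.
\end{IEEEproof}

Random moves may fill the network with coins, and open cells may block the movement of tokens. We next show that this can always be undone.

\begin{mylm}
\label{lm:undo}
From every reachable non-terminal configuration, one can reach a configuration in which all nodes are free and have blank memos, every coin has the form $0$, $e_k$, or $2e_k$, and the ballots and coins represent exactly $x_k$ votes for each $k$.
\end{mylm}
\begin{IEEEproof}
Either some node is awake, or two sleeping neighbors have different outputs. In both cases, O2 can wake all nodes. Give up all readings, and continue each attempt until it succeeds or aborts. This is possible because a name once seen remains a prefix of the name of a neighbor. Every node is now free or open.

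Number the moves of the execution so far $1,\dots,r$. Regard each token as an object that changes position only by T1. A token that has become a coin remains a coin. For $0\le j\le r$, define the \emph{picture} $P_j$ to consist of the following data:
\begin{itemize}
\item the positions of the tokens and the deposits after move $j$;
\item for each token that is a coin after move $r$, its value after move $j$ if it was already a coin then, and otherwise its first value as a coin.
\end{itemize}
The present configuration agrees with $P_r$. We show how to pass from $P_j$ to $P_{j-1}$, ending again with all nodes free or open.

The two pictures differ only if move $j$ is T1, T2, or C2. A node that was free in move $j$ has, in $P_j$, a deposit that C3 accepts. So it can be closed if it is now open. A node that was open in move $j$ is still a cell, and it holds a zero coin in $P_j$. So it can be opened by C1 if it is now closed. The inverse of move $j$ is then a permitted move of the same type, and it produces $P_{j-1}$.

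In $P_0$ all deposits are zero, so we can leave all nodes closed with blank memos. (A nonblank memo with zero deposit is erased by C1 and C3. A zero coin for this purpose is obtained, if necessary, by T1 and T2, after turning the ballots into coins by T3.) Each coin of $P_0$ has the value with which T3 created it, and the claim about the votes follows.
\end{IEEEproof}

\begin{myth}
\label{th:conv}
Let $\delta<\Delta$, and let $K$ be large in terms of $\Delta$. The ASVR algorithm solves the voting, respectively the ranking, problem on $\mathcal G(d,\Delta)$ for all admissible profiles.
\end{myth}
\begin{IEEEproof}
By ($\ast$) and Lemma \ref{lm:sound}, it suffices to reach a terminal configuration from the configuration given by Lemma \ref{lm:undo}. Whenever all nodes are free, T1 can permute the tokens arbitrarily. Let $y$ be the answer, and put $\mu=TB+n/K^2$. By (\ref{eq:n}) and $B\le\lceil\sqrt K\rceil$, for large $K$ we have
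\begin{gather}
\frac{n+K}2+2K+K\mu+2\le n,\label{eq:space}\\
B\le\frac{n-1}\Delta,\qquad \mu\le\Big\lfloor\frac n{LK}\Big\rfloor.\label{eq:fit}
\end{gather}

\emph{Step 1: Building the cells.} If all tokens are ballots, bring two equal ones together and create a worker. Otherwise a worker already exists, because the first use of T3 creates one and the last worker cannot disappear. Turn all ballots into coins. Complete the naming as in Lemma \ref{lm:names}, and let every node see all its neighbors.

A worker with a job can now move to the node given by Lemma \ref{lm:room}, where an attempt succeeds. Finish all issued jobs in this way. Return all credits held in counts to nodes that lack one, and reduce the workers to a single idle one. As long as at least $LK$ credits remain, let this worker issue and finish another batch. In total, exactly $\lfloor n/(LK)\rfloor$ batches have then been completed. Successful attempts have distinct centers, so there are at least $\lfloor n/(LK)\rfloor$ cells with each address.

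\emph{Step 2: Converting the coins.} Combine equal coins $e_k$ in pairs. At most $(n+K)/2$ coins now represent votes. For $i=1,\dots,\max_kx_k$, perform the following round with $A_i=\{k:x_k\ge i\}$. Take one coin $e_k$ for each $k\in A_i$, splitting a coin $2e_k$ only if no single one is left.
\begin{itemize}
\item In ranking, add these coins by T2. The result is $e_{A_i}=u_{y,|A_i|}$, which is zero if $|A_i|=K$.
\item In voting, regard a zero coin as $-e_{[K]}$. Split it into $-e_1,\dots,-e_K$, using $-e_{[k]}=-e_{[k-1]}-e_k$. Cancel $e_k$ against $-e_k$ for each $k\in A_i$. Note that $y\in A_i$.
\end{itemize}
In both cases, the round leaves at most one coin $u_{y,k}$ for each $k\in I_y$, and no other nonzero coin.

After each round, as long as we have produced $B$ coins $B^tu_{y,k}$ with the same $k$ and the same $t<T$, we combine them as follows. Take a cell $v$ with address $k$. By (\ref{eq:fit}), some component of $G-v$ has at least $B$ nodes. Place the $B$ coins in that component and a zero coin at $v$, and open $v$. Bring the coins one by one to a neighbor of $v$, and absorb them by C2. Hand the resulting deposit $B^{t+1}u_{y,k}$ back as one coin, and close $v$ with a blank memo.

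There are at most $n$ rounds, and $B^T\ge K^2$. Hence at most $\mu$ of the produced coins remain for each $k$ after combining. A round uses at most $2K$ further tokens. By (\ref{eq:space}), a zero coin is available whenever one is needed.

\emph{Step 3: Falling asleep.} By (\ref{eq:fit}), each remaining coin $B^tu_{y,k}$ can be assigned its own cell with address $k$. Load these cells one at a time by T1, C1, C2, and C3. All tokens are now zero coins, except for the idle worker. Move the worker to a node that was not loaded, and open all loaded cells. Every node can now fall asleep with output $y$.
\end{IEEEproof}

\subsection{Order-Optimality of the Number of States}
\begin{myth}
\label{th:count}
For fixed $d$ and $\Delta$ with $\delta<\Delta$, the ASVR algorithm has $O(MK^{1/h})$ states.
\end{myth}
\begin{IEEEproof}
The name data and the credit contribute a constant factor, and there are $O(q)$ labels. Hence there are $O(Mq)$ sleeping states. Ballots, workers, attempts, and readings each have $O(K)$ possibilities. They are alternatives to each other and to a general coin, so their numbers add.

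In voting, there are $O(K)$ coins. Since $u_{y,l}$ does not depend on $y$, there are $O(1)$ memos for each label. This gives $O(Kq)$ closed states. The address of an open cell determines its label, so there are $O(KB)=O(Kq)$ open states.

In ranking, there are $O(2^K)$ coins. The list in a memo is determined by its first set and at most $q^{h-1}$ further choices. Since $q^{h-1}=O(K^{1-1/h})$, the number of lists is at most $2^KK^{q^{h-1}}=2^{O(K)}$. So the number of awake states is $2^{O(K)}=o(K!)$.
\end{IEEEproof}

For the lower bound, we divide a sparse network into small cliques. Two configurations that differ only by a rearrangement of the cliques can be placed on the same nodes, and the union of the two networks still has degree at most $\Delta$. The algorithm therefore cannot rely on the arrangement.

\begin{myth}
\label{th:lower}
Let $\delta<\Delta$ and $K\ge2$. Suppose that an algorithm solves voting or ranking on $\mathcal G(d,\Delta)$ for all admissible profiles. For each $y\in Y$, the number $D$ of its states with output $y$ satisfies
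\begin{equation}
\binom{D+h-1}{h}\ge K.
\label{eq:lower}
\end{equation}
In particular, the algorithm has at least $MK^{1/h}$ states.
\end{myth}
\begin{IEEEproof}
We use only networks in $\mathcal G(\delta,\Delta)\subseteq\mathcal G(d,\Delta)$. Since $\delta<\Delta$, we have $h\le\delta$. Put $c=\delta-h+1\ge1$.

For even $m\ge2\delta$, define a graph $H$ on $\mathbb Z_m\times[h]$, with $n=mh$ nodes. Each \emph{block} $\{i\}\times[h]$ is a clique. For each even $i$ and each $j\in\{1,3,\dots,2c-1\}$, join $(i,1)$ to $(i+j,1)$, and join $(i,a)$ to $(i-j,a)$ for $2\le a\le h$. This graph is simple and $\delta$-regular. It is also connected. For $h\ge2$, consecutive blocks are adjacent. For $h=1$, we have $c\ge2$, so the even nodes $i$ and $i+2$ share the neighbor $i+3$, and every odd node has an even neighbor.

There are $\binom{n-1}{K-1}-O_K(n^{K-2})$ admissible profiles with sum $n$. By symmetry, a fraction $1/M$ of them have answer $y$. For each such profile $x$, fix a placement on $H$ and a configuration $C_x$, reached with positive probability, in which all nodes output $y$. The \emph{signature} of $x$ consists of the states in $C_x$ of the $2h$ nodes in blocks $0$ and $1$, together with the number of other blocks that carry each multiset of $h$ states. There are $R=\binom{D+h-1}h$ such multisets, and thus at most $D^{2h}m^{R-1}$ signatures.

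Suppose that $R<K$. For large $m$, two profiles $x\ne x'$ have the same signature. Then some permutation $\varphi$ of the nodes maps blocks to blocks, fixes blocks $0$ and $1$ pointwise, and carries $C_{x'}$ to $C_x$. Put $H'=\varphi(H)$. The configuration $C_x$ can be reached from profile $x$ using only edges of $H$, and from profile $x'$ using only edges of $H'$.

The two graphs share all edges inside blocks. So the degrees of $H\cup H'$ lie between $\delta$ and $2\delta-(h-1)\le\Delta$. They also share the edge between $v=(0,1)$ and $(1,1)$, so the degree of $v$ is at most $\Delta-1$.

We now add votes that tell $x$ from $x'$. The two profiles have the same sum, so there are choices $a,b$ with $x_a>x'_a$ and $x_b<x'_b$. Choose $w\in\mathbb Z^K$ whose two largest entries are $w_a=w_b+1$ and $w_b$. We require that all entries exceed $2n$, and that every other pair of entries differ by more than $2n$. Put $z=w-x$. Both $x+z$ and $x'+z$ are admissible. The first has winner $a$, and the second has winner $b$.

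Let $F$ be a cycle on $\sum_kz_k>2\delta$ new nodes, with added edges between all nodes at cyclic distance at most $\lceil\delta/2\rceil$. If $\delta$ is odd, delete one edge. Then $F$ is connected, its degrees lie in $\{\delta,\delta+1\}$, and some node has degree $\delta$. Join this node to $v$, and place the votes $z$ on $F$. Together with $H\cup H'$, this gives a network in $\mathcal G(\delta,\Delta)$.

On this network, the profiles $x+z$ and $x'+z$ both reach, with positive probability, the configuration that consists of $C_x$ and the initial states on $F$. From there, the algorithm would have to converge with probability one to each of two different answers. This contradiction proves (\ref{eq:lower}). The last claim follows from $\binom{D+h-1}h\le D^h$.
\end{IEEEproof}

Theorems \ref{th:conv}--\ref{th:lower} prove the first case of (\ref{eq:main}). If $\Delta\ge2\delta$, then $h=1$, and Theorem \ref{th:lower} gives $K\times K!$ for ranking. The DMVR algorithm attains this number exactly.

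\section{Regular Networks and Paths}
Let $\delta=\Delta$. Every network in $\mathcal G(d,\Delta)$ is then $\Delta$-regular, or is a path with $\Delta=2$. Since $n\ge3$, every edge has an end of degree $\Delta$. A node of degree $\Delta$ can become certain that it has met all its neighbors, and this makes the positions of the states usable.

\begin{myth}
\label{th:regular}
For fixed $d$ and $\Delta$ with $\delta=\Delta$, voting and ranking on $\mathcal G(d,\Delta)$, for admissible profiles, take $\Theta(M)$ states.
\end{myth}
\begin{IEEEproof}
Each answer needs a state, so $M$ states are necessary. For the upper bound, each node has $O(1)$ bits and one \emph{register} with values in $\{0,\dots,M-1\}$. The register is the index of the output. Initially it holds the vote, as a number in $\{0,\dots,K-1\}$.

\emph{Ports.} Run the algorithm of Lemma \ref{lm:names}. A node becomes \emph{ready} when it has seen $\Delta$ pairwise incomparable names, and it stores them. These names belong to distinct neighbors, hence to all its neighbors. From then on, the node identifies its partner in every interaction without error.

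Suppose that a ready node meets a neighbor, and neither holds a record for the other. Then each selects an unused port number in $[\Delta]$, and the ready node records both numbers under the stored name of that neighbor. The edge is now \emph{registered}. Since an update sees both states, the two port numbers are available exactly when this edge is used. All edges can eventually be registered.

\emph{Tapes.} We maintain a forest of registered edges, with one \emph{head} in each tree. Initially the trees are single nodes. A head can mark its position as the root and set parent pointers by traversing its tree. The ports then define a depth-first order, in which the head can move to the next or the previous node with $O(1)$ memory. A tree with $m$ nodes thus serves as the tape of a Turing machine with $O(m)$ space. The machine may also increment or decrement the scanned register, and compare it with $0$ and with $K-1$. We use two programs, whose finite controls do not depend on $K$.

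The program \textsc{Pack} starts with votes in the registers. It first measures the distances from one register to $0$ and to $K-1$, counting the steps on the tape and then undoing them. If a count exceeds $m$, then $K>m$, and the program restores the register and stops. Otherwise $K=O(m)$. The program reads all votes in the same way and computes the word $1^{z_1}0\cdots1^{z_K}0$, where $z$ is the profile of the tree. If $z$ is not admissible, it stops with the votes unchanged. If $z$ is admissible, then $m\ge K(K+1)/2$, so the index of its answer can be computed in space $O(m+K\log K)=O(m)$. The program writes this index in every register, keeps the word on the tape, and marks the tree as packed.

The program \textsc{Unpack} does nothing if the tree is not packed. Otherwise it uses the stored word to write $z_k$ votes for each $k$ into the registers, and removes the mark.

\emph{Merging.} A head that is not busy may walk along the edges of its tree, without changing the tape. If two such heads are at the ends of a registered edge, they belong to different trees. They may mark the edge and become busy. Each runs \textsc{Unpack} on its own tree, returns to the edge, and waits for the other. The edge is then added to the forest, and one head is deleted. The other head sets up the tape of the new tree, runs \textsc{Pack}, and ceases to be busy.

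From any reachable configuration, all busy heads can finish, all edges can be registered, and the trees can be merged into one. The last run of \textsc{Pack} sees the admissible profile $x$ and writes its answer everywhere. No register changes afterwards, so ($\ast$) holds.
\end{IEEEproof}

This proves the second case of (\ref{eq:main}).

\begin{myrm}
Suppose that each node is told its own degree as part of its input. It can then become ready after seeing that many pairwise incomparable names. The same proof gives $\Theta(M)$ states on all networks of maximum degree $\Delta$. Thus the factor $K^{1/h}$ in (\ref{eq:main}) is the cost of not knowing whether another neighbor exists.
\end{myrm}

\section{Conclusions}
For positive and distinct vote counts and randomized update rules, we determined the order of the number of states needed for voting and ranking in every fixed degree range. The $K\times K!$ states of the DMVR algorithm are exactly optimal when $\Delta\ge2\max(d,2)$. In every narrower range, their number can be reduced by a power of $K$, and (\ref{eq:main}) gives the best possible power. Our algorithms are not designed to be fast, and it remains open whether the same numbers of states allow polynomial expected convergence time. It would also be interesting to determine the leading constants, and the number of states needed on planar networks of bounded degree.

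\end{document}
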